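# Flat Signals Are Asymptotically Least Favorable for Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal matching pursuit (OMP) is a standard method for recovering a $K$-sparse signal $x\in\mathbb R^n$ from $m$ Gaussian measurements. Flat signals, whose nonzero entries have equal magnitudes, are usually treated as its worst case, on the evidence of simulations and of lower bounds on the recovery probability. This paper proves the statement for the probability itself. Uniformly in $m$ and $K\le n/2$, no signal has a probability of exact recovery in $K$ iterations that is smaller than that of a flat signal by more than $o(1)$. We then compute this worst-case probability up to $o(1)$, across the whole transition from failure to success. For $K\gg(\ln n)^{3/2}$ the transition follows a Gumbel law of scale $2K$. Its center, which we find to within $o(K)$, is $2K\ln(n-K)-(2\sqrt2+o(1))K\sqrt{\ln n\ln\ln n}$. In this range a relative spread of $(\ln n)^{-3/4}$ in the magnitudes can raise the limiting recovery probability from 0 to 1. Finally, we show that flat signals are exactly least favorable for the first iteration, for all $m\ge4$.

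## I. Introduction

Compressed sensing asks for a vector $x\in\mathbb R^n$ with $K$ nonzero entries to be recovered from
$$y=Ax,\tag{1}$$
where $A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,1/m)$ entries. A standard greedy method is OMP [1].

> **Algorithm 1 (OMP).** Set $r_0=y$. For $k=0,\dots,K-1$, select an index $i$ maximizing $|\langle A_i,r_k\rangle|$, and let $r_{k+1}$ be the component of $y$ orthogonal to all selected columns. Return the least-squares fit on the selected columns.

Let $P(x)$ be the probability that OMP selects exactly the support of $x$. It depends on $x$ only through the ratios of the nonzero magnitudes. We call $x$ *flat* if these magnitudes are equal, and then write $P_{\rm flat}$ for $P(x)$.

Tropp and Gilbert [2] showed that about $4K\ln n$ measurements give $P(x)\to1$. Fletcher and Rangan [3] lowered this to $(2+\eta)K\ln(n-K)$ for any $\eta>0$, and observed numerically that unequal magnitudes help. Wen, Zhang and Yu [4] gave a lower bound on $P(x)$ in terms of the ratios $\|x_S\|_1^2/\|x_S\|_2^2$ over subsets $S$ of the support. Their bound is smallest for flat signals. Experiments [5]–[7] also single out flat signals as the hardest case for greedy methods, and algorithms are tuned on them [6].

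A comparison of lower bounds does not compare the probabilities, and the simulations in [4] show a wide gap between the two. We therefore ask: *does the flat signal minimize $P(x)$ itself, and what is the minimum?* Leading-order thresholds cannot decide this. The competitors that matter are nearly flat, and the transition can occur in a window of relative width $1/\ln n$.

Our contributions are as follows.

1. Flat signals minimize $P(x)$ up to an additive $o(1)$, uniformly in $m$ and $K$ (Theorem 1).
2. We find $P_{\rm flat}$ up to $o(1)$ (Theorem 2). This gives the number of measurements that is necessary and sufficient for a target recovery probability (Corollary 1).
3. For large $K$, a vanishing spread of magnitudes already makes a signal strictly easier (Theorem 3).
4. For the first iteration, the comparison holds without asymptotics (Theorem 4).

The results of [2]–[4] are sufficient conditions. Other related work treats a sequential variant with a known order of detection [8], the rank of the first false selection [9], and worst-case incoherent dictionaries [10]. We know of no earlier limit law for $P_{\rm flat}$, and no proof of the comparison in Theorem 1.

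Several ingredients are borrowed. The run restricted to the support is from [2], the Brownian description of the wrong columns is from [3], and the $\ell_1/\ell_2$ estimate in Lemma 3 is from [4]. We extend the Brownian description to the correct columns by Gaussian conditioning, as used for message passing in [11]. We also use the total hazard construction of reliability theory [12] and a diffuse-and-cut comparison from particle systems with selection [13]. Theorem 4 reduces to a Khintchine-type inequality of the kind studied in [14], [15].

Section II states the results, Section III proves them, and Section IV concludes. The lemmas are proved in the appendices.

*Notation:* $\Omega$ is the support of $x$, and $|\Omega|=K$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The letters $\xi,\xi_0,\xi_1,\dots$ denote independent standard normal variables. The letters $C,c$ denote positive constants.

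## II. Main Results

Throughout, $1\le K\le\min\{m,n/2\}$ and
$$N=n-K,\qquad L=\sqrt{2\ln N},\qquad g=\sqrt{2\ln L},\qquad \mu=\sqrt{m/K}.\tag{2}$$

### A. Probability of exact recovery

**Theorem 1.** *There is a sequence $\delta_n\to0$ such that $P(x)\ge P_{\rm flat}-\delta_n$ for all $m$, all $K$, and all $x\in\mathbb R^n$ with $K$ nonzero entries.*

To evaluate the minimum, define
$$H=\max_{s>0}s^2\Phi(L-s),\qquad m_*=K\Big(H-\ln\frac{Lg}{4}-2\Big).\tag{3}$$
Let $\xi_{(1)}\ge\dots\ge\xi_{(K)}$ be the order statistics of $\xi_1,\dots,\xi_K$, and let $\bar\xi$ be their mean. Let $G$ be independent of $\xi$, with $\mathbb P(G\le t)=\exp(-e^{-t})$.

**Theorem 2.** *As $n\to\infty$, the following hold uniformly in $m$ and $K$.*

*(a) If $K\le L^{1/2}$, then $P_{\rm flat}=\mathbb P\big(\mu+\xi_{(1)}-\bar\xi+\xi_0/\sqrt{2K}>L\big)+o(1)$.*

*(b) If $L^{1/2}\le K\le L^{1.8}$, then*
$$P_{\rm flat}=\mathbb P\Big(\xi_{(k+1)}+\sqrt{m/(K-k)}>L\ \text{ for all }0\le k<K\Big)+o(1).$$

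*(c) If $K\ge L^{1.8}$, then*
$$P_{\rm flat}=\mathbb P\Big(m_*+2KG+\sqrt{2KL^3/g}\;\xi\le m\Big)+o(1).\tag{4}$$

*Proof:* Theorems 1 and 2 are proved together in Sections III-C and III-D.

**Remark 1.**

1. By the two theorems, these formulas are the best signal-independent lower bounds on $P(x)$, up to $o(1)$.
2. The transition in (4) is Gaussian for $K\ll L^3/g$, where the correct columns dominate the randomness. It is Gumbel for $K\gg L^3/g$, where the wrong columns dominate.
3. The mechanism, informally, is this. The normalized correlation of an unselected correct column is $s_i$ plus standard normal noise, with $s_i$ proportional to $|x_i|$ and $\sum s_i^2\approx m$. If all these correlations are below $b$, then $m\lesssim\sum_{i\in\Omega}s_i^2\Phi(b-s_i)\le K\max_s s^2\Phi(b-s)$. The last inequality is tight only when the $s_i$ are equal.

The next result shows how little variation is needed to beat the flat signal. Put
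$$d(x)=\inf_{a>0}\frac1K\sum_{i\in\Omega}\min\big\{\,\big|a|x_i|-1\big|,\;L^{-1.1}\big\}^2 .$$

**Theorem 3.** *Let $K\ge L^3$ and $L^3g\,d(x)\to\infty$. If $m\ge m_*-KL^3g\,d(x)/4$, then $P(x)\to1$. At the smallest such $m$, $P_{\rm flat}\to0$.*

*Proof:* See Section III-E.

The condition on $d(x)$ holds, for example, if half of the magnitudes equal $1$ and half equal $1+(\ln n)^{-3/4}$.

**Theorem 4.** *Let $m\ge4$. The probability that the first selected index lies in $\Omega$ is a Schur-convex function of $(x_i^2/\|x\|_2^2)_{i\in\Omega}$. In particular, flat signals minimize it.*

*Proof:* See Section III-B.

**Remark 2.** $P(x)$ itself is not Schur-convex. Take $K=6$ and $m=\lfloor4L^2\rfloor$. The normalized squares of $(100,1,1,1,1,1)$ majorize those of $(32,16,8,4,2,1)$. For the first signal, the correct correlations in the second iteration are about $\sqrt{m/5}<L$, so $P(x)\to0$. The second has $\|x_S\|_1^2\le3\|x_S\|_2^2$ for every $S$, so $P(x)\to1$ by (20) below.

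### B. Necessary number of measurements

Let $m(\zeta)$ be the least $m$ for which $P(x)\ge1-\zeta$ for every $x$ with $K$ nonzero entries.

**Corollary 1.** *Fix $\zeta\in(0,1)$. If $K\ge L^{1.8}$, then*
$$m(\zeta)=2K\ln N-(2\sqrt2+o(1))K\sqrt{\ln N\ln\ln N}.\tag{5}$$
*If $Kg/L^3\to\infty$, then*
$$m(\zeta)=m_*-2K\ln\ln\frac1{1-\zeta}+o(K).\tag{6}$$

*Proof:* Theorem 1 and (4) hold uniformly in $m$, and $H=L^2-(2+o(1))Lg$ by (12) below. ∎

## III. Proofs

### A. Useful lemmas

It suffices to treat an arbitrary sequence of instances with $n\to\infty$, and we pass to subsequences freely. "Whp" means with probability tending to one. We rescale $A$ to have $\mathcal N(0,1)$ entries and assume $x_i>0$ on $\Omega$. Put
$$\epsilon=10g/L,\qquad J=[-7\epsilon,7\epsilon],\qquad u_v=L+v/L,\qquad \bar s_k=\sqrt{m/(K-k)}.$$

By *the run* we mean OMP with its search restricted to $\Omega$. At step $k$, let $U_k$ be the set of the $K-k$ unselected indices of $\Omega$, and put
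$$E_k=\|x_{U_k}\|_2^2,\quad t_k=\|r_k\|_2^{-2},\quad \tau_k=\ln t_k,\quad z_{k,i}=\frac{\langle A_i,r_k\rangle}{\|r_k\|_2},\quad b_k=\max_{i\in U_k}|z_{k,i}|.$$
We call $z_{k,i}$ a score. A wrong index $i\notin\Omega$ *wins* at step $k$ if $|z_{k,i}|>b_k$. Almost surely, OMP succeeds exactly when no wrong index ever wins.

For a standard Brownian motion $W$, let $X(\tau)=e^{-\tau/2}W(e^\tau)$ be the associated stationary Ornstein–Uhlenbeck process. We use Pickands' asymptotics [16], [17]. As $u\to\infty$,
$$\mathbb P\Big(\sup_{[0,T/u^2]}|X|>u\Big)\sim2\mathcal P(T)\bar\Phi(u)\quad\text{for fixed }T,\qquad\text{where }\lim_{T\to\infty}\frac{\mathcal P(T)}T=\frac12,\tag{7}$$
$$\mathbb P\Big(\sup_{[0,T]}|X|>u\Big)\sim Tu^2\bar\Phi(u)\quad\text{if }T\le1\text{ and }Tu^2\to\infty.\tag{8}$$
For shrinking $T$, (8) follows from the case $T=1$ and (7) by subadditivity. Also,
$$N\bar\Phi(u_v)\sim e^{-v}/(\sqrt{2\pi}L)\qquad(|v|\le L^{0.1}).\tag{9}$$
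Finally, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ [18].

The first lemma describes all scores exactly.

**Lemma 1.** *Let $W_1,\dots,W_n$ be standard Brownian motions and let $Q_k\sim\chi^2_{m-k}$, all independent. The run has the law given by*
$$t_0=\frac1{E_0Q_0},\qquad t_{k+1}=t_k\Big(1+\frac{b_k^2E_k}{E_{k+1}Q_{k+1}}\Big),\qquad z_{k,i}=X_i(\tau_k)+\theta_kx_i\quad(i\in U_k\cup\Omega^c),\tag{10}$$
*where $\theta_k=\Theta_k/\sqrt{t_k}$ and $\Theta_k=\big(1-\sum_{i\in U_k}x_iW_i(t_k)\big)/E_k$.*

*Proof:* See Appendix A.

We work in this model, with the $Q_k$ known at time zero. The $t_k$ are then stopping times. By (8) and (9), two facts hold whp.

- **(W1)** Every $i\notin\Omega$ has $\sup_J|X_i|\le L+L^{-0.99}$.
- **(W2)** If some $b_k\le L-L^{-0.99}$, then OMP fails.

**Lemma 2.** *If $\mu\le L-3g$, then $P_{\rm flat}\to0$.*

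*Proof:* See Appendix B.

Call step $k$ *critical* if $b_k\le L+1$. Call it *active* if $k\le\epsilon K$ and $|mE_k-1|\le6\epsilon$.

**Lemma 3.** *Let $\mu\ge L-3g$. After a deterministic rescaling of $x$, the following hold whp. Wrong indices win only at critical steps, critical steps are active, active steps have $\tau_k\in J$, and all $b_k\ge\mu-g$. For flat $x$ one may take $E_0=1/m$, so that all $k\le\epsilon K$ are active.*

*Proof:* See Appendix C.

In particular, $P(x)\to1$ if $\mu\ge L+3g$. The formulas in Theorem 2 tend to 1 in that range and to 0 in the range of Lemma 2. **From now on we assume $|\mu-L|\le3g$** and use the scaling of Lemma 3. We realize the variables $\xi_i$ as $X_i(\min J)$, $i\in\Omega$.

**Lemma 4.** *Let $K\ge L^{1/2}$ and $R=KL^{-0.9}+L\sqrt{K\ln K}$. Whp, every active step has $\theta_k>0$ and*
$$\theta_k^2E_k=m+O(R).\tag{11}$$

*Proof:* See Appendix D.

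The remaining lemmas assume $K\ge L^{1.8}$. Let $s_*$ attain the maximum in (3), and put $\gamma=L-s_*$. Then $s_*\varphi(\gamma)=2\Phi(\gamma)$, whence
$$\gamma\sim g,\qquad\varphi(\gamma)\sim2/L,\qquad\bar\Phi(\gamma)\sim2/(Lg),\qquad H=s_*^2-(2+o(1))L/g.\tag{12}$$
Define
$$Z=s_*^2\sum_{i\in\Omega}\big(\mathbf 1\{\xi_i\le\gamma\}-\Phi(\gamma)\big),\qquad V=\frac{m-KH-Z}{2K},\qquad\kappa=\frac{L^{1.46}}{\sqrt K}.\tag{13}$$
The law of $V$ does not depend on $x$, and $Z/\sqrt{2KL^3/g}$ is asymptotically standard normal. Note that $R/K=O(\kappa)+o(1)$.

Let $\delta=L^{-0.1}$ and $\ell_v(s)=H+2v-s^2\Phi(u_v-s)$, and put
$$\Sigma(\tau,\theta,v)=\sum_{i\in\Omega:\ \theta x_i\le2L}(\theta x_i)^2\,\mathbf 1\{X_i(\tau)+\theta x_i\le u_v\}.$$

**Lemma 5.** *Uniformly in $|v|\le L^{0.1}$ and $s>0$,*
$$\ell_v(s)\ge(1+o(1))Lg\min\{|s-s_*|,\delta\}^2+o(1),\tag{14}$$
*with equality if $|s-s_*|\le\delta$. Whp, uniformly also in $\tau\in J$ and $\theta\in[m/2,2m]$,*
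$$\frac{m-\Sigma(\tau,\theta,v)}{2K}=V-v+\frac{1+o(1)}{2K}\sum_{i\in\Omega}\ell_v(\theta x_i)+O(\kappa)+o(1).\tag{15}$$

*Proof:* See Appendix E.

The *main phase* consists of the active steps from the first critical step onward. Write $b_k=u_{v_k}$. Give each index the *mass* $L^2/(2K)$, and let $F_k(v)$ be the mass of
$$\{i\in U_k:\ |mx_i-L|\le L^{0.7},\ z_{k,i}>u_v\}.$$
For a sequence $\eta_n\to0$ that decreases slowly enough, define
$$q(s)=\frac{1-\eta_n}2Lg\min\{|s-s_*|,\delta\}^2,\qquad\bar q(\theta)=\frac1K\sum_{i\in\Omega}q(\theta x_i).$$
Define also a clock and a barrier by
$$\sigma_k=-L^2\ln(mE_k),\qquad\beta(\sigma)=\min\big\{V+\bar q(me^{\sigma/(2L^2)}),\,L^{0.05}\big\}.$$
The function $\sigma\mapsto\bar q(me^{\sigma/(2L^2)})$ is Lipschitz with constant $O(g\delta)=o(1)$.

**Lemma 6.** *Whp, throughout the main phase and for all $|v|\le L^{0.1}$, we have $b_k=L+O(L^{0.6})$ and*
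$$(1+o(1))F_k(v)\ge V+\bar q(\theta_k)-v-O(\kappa)-o(1).\tag{16}$$
*If $K\ge L^{2.95}$, then also $\theta_k=me^{(\sigma_k+o(1))/(2L^2)}$, and for $l<k$ in the main phase,*
$$L^2(\tau_k-\tau_l)\ \text{ and }\ \sigma_k-\sigma_l\ \text{ both equal }\ (1+o(1))(k-l)L^2/K+o(1).\tag{17}$$

*Proof:* See Appendix F.

For flat $x$, write $s_k=\theta_kx_i$. By (11), $s_k=\bar s_k+O(R/(KL))$. Extend the formula $z_{k,j}=X_j(\tau_k)+s_k$ to the indices already selected, and let $D_k(v)$ be the mass of those with $z_{k,j}\le u_v$.

**Lemma 7.** *Let $x$ be flat. Whp, for all $|v|\le L^{0.1}$ and all $k\le\epsilon K$ with $|s_k-s_*|\le\delta$,*
$$F_k(v)-D_k(v)=(1+o(1))\Big[V-v+\big(\tfrac12+o(1)\big)Lg(s_k-s_*)^2+O(\kappa)+o(1)\Big].\tag{18}$$
*For deterministic $k\le\epsilon K$ and $|v|\le L^{0.1}$, whp either $v_l<v$ for some $l<k$, or $D_k(v)\le L^{0.005}(1+\kappa)$.*

*Proof:* See Appendix G.

For large $K$, (16) gives $v_k\ge\beta(\sigma_k)-o(1)$. The last lemma raises this bound by one unit and shows that flat signals attain it.

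**Lemma 8.** *Let $K\ge L^{2.95}$, fix $\eta,T>0$, and let $\sigma=\sigma(n)$ be deterministic. The following hold on the event $|V|\le L^{0.02}$, outside an event of probability $o(1)$.*

*(i) If the main phase spans the clock interval $[\sigma-T',\sigma+T']$, where $T'$ depends only on $\eta$ and $T$, then $v_k\ge\beta(\sigma)+1-\eta$ whenever $|\sigma_k-\sigma|\le T$.*

*(ii) Let $x$ be flat and $\mu\le s_*-1/(2g)$. Define $\sigma_*$ by $\mu e^{\sigma_*/(2L^2)}=s_*$, and let $\sigma-\sigma_*=O(\sqrt{L/g})$. For any fixed $\Delta>0$, some step of the main phase has $\sigma\le\sigma_k\le\sigma+\Delta$ and $v_k\le\beta(\sigma)+1+\eta$.*

*Proof:* See Appendix H.

Since the sequence $\sigma(n)$ is arbitrary, the exceptional probabilities are $o(1)$ uniformly in $\sigma$.

### B. Proof of Theorem 4

Let $\|x\|_2=1$. The first score vector is $\|y\|_2x$ plus an independent standard Gaussian vector in $x^\perp$, and $\|y\|_2\sim\chi_m$. After multiplication by a random sign, it has density $c_m|\langle x,z\rangle|^{m-1}$ with respect to the standard Gaussian measure. The first selection is therefore wrong with probability
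$$c_m\,\mathbb E\Big[\Big|\sum_{i\in\Omega}x_i\xi_i\Big|^{m-1}\mathbf 1\Big\{\max_{i\in\Omega}|\xi_i|<M\Big\}\Big],\qquad M=\max_{i\notin\Omega}|\xi_i|.$$
Fix $M$, and write two nonzero entries as $(x_1,x_2)=a(\cos\alpha,\sin\alpha)$. It suffices to show that the expectation is nondecreasing in $\alpha\in[0,\pi/4]$.

Integrating out the other coordinates gives a multiple of $\Psi(x_1\xi_1+x_2\xi_2)$, where $\Psi(t)=\mathbb E|t+Y|^{m-1}$ and $Y$ is symmetric. Since $m\ge4$, $\Psi''$ is even and convex. Hence $\Psi'(t)/t$ is nondecreasing for $t>0$, and $\Psi(\sqrt{\cdot}\,)$ is convex.

Write $(\xi_1,\xi_2)$ in polar coordinates $(\rho,\vartheta)$. For fixed $\rho$, the admissible angles are invariant under rotation by $\pi/2$. Modulo $\pi/2$ they form an arc centered at $\pi/4$. Summing over the rotations turns the integrand into a multiple of $f(\vartheta-\alpha)$, where
$$f(\omega)=\Psi(a\rho\cos\omega)+\Psi(a\rho\sin\omega).$$
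This function is even and $\pi/2$-periodic. By the convexity just shown, it is nonincreasing on $[0,\pi/4]$. Its integral over the arc is therefore nondecreasing as $\alpha$ moves toward $\pi/4$. ∎

### C. Proof of Theorems 1 and 2 for $K\le L^{1.8}$

If $K\le L^{1/2}$, then $\epsilon K<1$. By Lemma 3, up to $o(1)$ only the first iteration can fail, so Theorem 4 gives Theorem 1. For flat $x$, whp $b_0=\chi_m/\sqrt K+\xi_{(1)}-\bar\xi$ in the representation of Section III-B. Here $\chi_m-\sqrt m$ is independent of the other terms and asymptotically $\mathcal N(0,1/2)$. The largest wrong score is $L+o(K^{-1/2})$ whp. This gives (a).

Now let $L^{1/2}\le K\le L^{1.8}$, and put $\varrho=L^{-0.48}+K^{-0.48}$. Whp every $i\in\Omega$ has $|\xi_i|\le1.5g$ and $\sup_J|X_i-\xi_i|\le L^{-0.49}$. Let $\Gamma_1<\Gamma_2<\cdots$ be a unit-rate Poisson process, and set
$$a_k=-K\ln\Phi(L-\bar s_k),\qquad p=\mathbb P(\Gamma_{k+1}<a_k\text{ for all }k\le\epsilon K).$$

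*Stability of $p$.* Scaling $(\Gamma_1,\dots,\Gamma_j)$ by $1+\eta$ changes its law by $O(|\eta|\sqrt j)$ in total variation. Since $g\varrho\sqrt{\epsilon K+1}\to0$, multiplying the $a_k$ by factors $1+O(g\varrho)$ changes $p$ by $o(1)$. Since $|L-\bar s_k|\le9g$, shifting the argument of $\Phi$ by $O(\varrho)$ is such a change.

*Lower bound for every $x$.* Put $u=L+\varrho$. Suppose OMP fails. By Lemmas 3 and 4 and (W1), whp there are $\theta>0$ and $U\subseteq\Omega$ such that
$$|U|\ge(1-\epsilon)K,\qquad\theta x_i<u-\xi_i\ \ (i\in U),\qquad\sum_{i\in U}\theta^2x_i^2\ge m':=m-CR.$$

Condition on the whp event that all $\xi_i\le u-2$. The variables $Y_i=(u-\xi_i)^2$ are then i.i.d., with cumulative hazard
$$\Lambda(s^2)=\ln\Phi(u-2)-\ln\Phi(u-s)\quad(s\ge2),\qquad\Lambda=0\text{ on }[0,4].$$
The function $\Lambda$ is convex. Indeed, with $t=u-s$, the logarithmic derivative of $s\mapsto\Lambda'(s^2)$ is $t+\varphi(t)/\Phi(t)-1/s$. This is nonnegative by the Mills ratio bound $t+\varphi(t)/\Phi(t)\ge1/(2+\max\{-t,0\})$, which follows from [19].

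Regard $\theta^2$ as time and $Y_i/x_i^2$ as the lifetime of index $i$. The number of expired lifetimes has the continuous compensator $\sum_i\Lambda(\min\{Y_i,\theta^2x_i^2\})$. Its values at the successive expiries are therefore distributed as $\Gamma_1,\dots,\Gamma_K$, whatever $x$ is [12].

At the time $\theta^2$ found above, some number $k\le\epsilon K$ of lifetimes have expired. Jensen's inequality over the survivors gives
$$\Gamma_{k+1}\ge(K-k)\,\Lambda\big(m'/(K-k)\big)=(1+O(g\varrho))\,a_k.$$
Hence $P(x)\ge p-o(1)$.

*Upper bound for flat $x$.* At steps $l\le\epsilon K$ the correct scores are $\xi_i+\bar s_l+o(\varrho)$. It follows that $b_k\le\xi_{(k+1)}+\bar s_k+o(\varrho)$. Otherwise the index selected at step $k$ and all $k$ earlier ones would have $\xi_i>\xi_{(k+1)}$.

By (W2), OMP fails whp if $\xi_{(k+1)}+\bar s_k\le L-\varrho$ for some $k\le\epsilon K$. The variables $-\ln\Phi(\xi_{(k+1)})$ are exponential order statistics, so they can be realized as $(1+O(\epsilon))\Gamma_{k+1}/K$. Thus $P_{\rm flat}\le p+o(1)$.

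The same representation shows that $p$ is within $o(1)$ of the probability in (b), because $\bar s_k\ge L+1.9g$ for $k>\epsilon K$. ∎

### D. Proof of Theorems 1 and 2 for $K\ge L^{1.8}$

Let $\lambda=2e^{-V-1}/\sqrt{Lg}$. We show that
$$P(x)\ge\mathbb Ee^{-\lambda}-o(1)\qquad\text{and}\qquad P_{\rm flat}\le\mathbb Ee^{-\lambda}+o(1).$$
This suffices, since $\mathbb Ee^{-\lambda}=\mathbb P(m_*+2KG+Z\le m)$ and $Z$ is asymptotically normal.

*Step 1: large $|V|$.* Let $B=2L^{0.01}(1+\kappa)$. If $V>B$, then (16) gives $v_k>L^{0.01}$ throughout the main phase. By (W1), OMP then succeeds whp, and $e^{-\lambda}\to1$.

If $\mu>s_*-1/(2g)$, then $V>B$ whp by (12), and we are done. So assume $\mu\le s_*-1/(2g)$.

Let $x$ be flat and $V<-B$. There is a $k\le\epsilon K$ with $\bar s_k=s_*+O(L/K)$, and for it $Lg(s_k-s_*)^2=O(\kappa)+o(1)$. With $v=-L^{0.01}$, (18) gives $D_k(v)\ge\frac12L^{0.01}(1+\kappa)$. By Lemma 7 and (W2), OMP fails whp, and $e^{-\lambda}\to0$.

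If $K\le L^{2.95}$, the standard deviation of $V$ is of order $\kappa L^{0.04}/\sqrt g\gg B$. Then $|V|>B$ whp, and the proof is complete.

It remains to treat $K\ge L^{2.95}$ on the event $|V|\le L^{0.02}$. Let $w$ be the probability that a given wrong index wins in the main phase, conditionally on the $Q_k$ and on $(W_i)_{i\in\Omega}$. Then
$$P(x)=\mathbb E(1-w)^N+o(1)=\mathbb Ee^{-Nw}+o(1).$$

*Step 2: for every $x$, whp $Nw\le(1+o(1))\lambda+o(1)$.* Integrate over the clock range $|\sigma|\le7\epsilon L^2$. Jensen's inequality and the substitution $s=mx_ie^{\sigma/(2L^2)}$ give
$$\int e^{-\bar q(me^{\sigma/(2L^2)})}d\sigma\le\frac1K\sum_{i\in\Omega}\int e^{-q(mx_ie^{\sigma/(2L^2)})}d\sigma\le(1+o(1))\sqrt{8\pi L/g}.\tag{19}$$

Cut the range into blocks of fixed length $T$. By (7), (9) and (17), a block on which $v_k\ge v$ contributes at most
$$(1+o(1))\,2\mathcal P(T+1)\,e^{-v}/(\sqrt{2\pi}L)$$
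to $Nw$. By (16), $v=\beta-o(1)$ is valid in every block.

By Lemma 8(i), $v=\beta+1-\eta$ is valid in each block with probability $1-o(1)$, apart from $O(1)$ blocks at the ends of the main phase. The weights $e^{-\bar q}$ are deterministic and at most 1. By Markov's inequality and (19), the exceptional blocks have total weight $o(\sqrt{L/g})$ whp. Blocks where $\beta=L^{0.05}$ contribute $o(1)$. Summing,
$$Nw\le(1+o(1))\frac{2\mathcal P(T+1)}Te^{\eta}\lambda+o(1).$$
Now let $T\to\infty$ and $\eta\to0$.

*Step 3: for flat $x$, whp $Nw\ge(1-o(1))\lambda$.* Fix $M$ and $\eta$. On the window $|\sigma-\sigma_*|\le M\sqrt{L/g}$,
$$\beta(\sigma)=V+g(\sigma-\sigma_*)^2/(8L)+o(1).$$
Cut the window into a fixed number of equal pieces $I_j$, on each of which $\beta$ varies by at most $\eta$. Put $a_j=\max_{I_j}\beta+1+2\eta$.

By (8) and (17), a wrong process $|X|$ exceeds $u_{a_j}$ during $I_j$ with probability
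$$(1+o(1))|I_j|e^{-a_j}/(\sqrt{2\pi}LN).$$
These events overlap negligibly, because at the common level $\min_ja_j$ formula (8) is additive over the pieces.

We now convert an exceedance into a win. Cut the window into blocks of length $\Delta$. By Lemma 8(ii), whp all but a fraction $o(1)$ of them contain a step with $v_k\le\beta+1+\eta$. By (7), we may discard exceedances in blocks not followed by such a block.

After its first exceedance, $|X|$ stays above $u_{a_j-\eta/2}$ for time $3\Delta/L^2$ with conditional probability that tends to 1 as $\Delta\to0$. This is the strong Markov property. If it stays there, the wrong index wins.

Let $\Delta\to0$, then $\eta\to0$ and $M\to\infty$. We obtain
$$Nw\ge(1-o(1))\frac{e^{-V-1}\sqrt{8\pi L/g}}{\sqrt{2\pi}L}=(1-o(1))\lambda.\qquad∎$$

### E. Proof of Theorem 3

Put $h=L^3g\,d(x)$, so that $h\le L^{0.8}g$. The assumption on $m$ gives $\mu\ge L-3g$, and by Lemma 3 we may assume $\mu\le L+3g$. For all $\theta$ we have $\bar q(\theta)\ge(\frac12-o(1))h$. Since $K\ge L^3$, whp $V\ge-\ln\sqrt{Lg}-h/8-C$.

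Repeat Step 2 with $T=1$, using only $v_k\ge\beta-o(1)$. Bound $e^{-\bar q}$ by $e^{-\inf\bar q/2}e^{-\bar q/2}$, and apply the argument of (19) to $\bar q/2$. This gives
$$Nw\le Ce^{h/8-(1/4-o(1))h}+o(1)\to0.$$
The claim about $P_{\rm flat}$ follows from (4). ∎

## IV. Conclusion and Future Work

We have shown that flat signals minimize the recovery probability of OMP up to $o(1)$, and we have computed the minimum to the same accuracy. The error terms decay slowly. We report no simulations and make no claim about the accuracy of Theorem 2 at moderate $n$.

We do not know whether $P(x)\ge P_{\rm flat}$ holds exactly for all $m$, $n$ and $K$. Theorem 4 gives this for one iteration, and Remark 2 shows that Schur-convexity does not extend to the whole run. We also leave open the case where OMP may take more than $K$ iterations.

## Appendix A: Proof of Lemma 1

Let $\mathcal V_k$ be the span of $y$ and the first $k$ selected columns. The vector $p_k=r_k/\|r_k\|_2^2$ is the unique element of $\mathcal V_k$ that is orthogonal to these columns and has $\langle p_k,y\rangle=1$. We have $t_k=\|p_k\|_2^2$ and $c_{k,i}:=\langle A_i,p_k\rangle=\sqrt{t_k}z_{k,i}$.

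Let $w_i$ be the component of an unselected column orthogonal to $\mathcal V_k$. Condition on $y$, the selected columns, and the projections of all columns on $\mathcal V_k$. We show by induction that the $w_i$ are then independent standard Gaussian vectors in $\mathcal V_k^\perp$, conditioned on $\sum x_iw_i=0$.

Conditioning i.i.d. Gaussians on a linear combination with coefficients $x_i$ amounts to adding a common multiple of the $x_i$ to them. So conditioning on $y$ gives the claim for $k=0$. It also gives $\|y\|_2^2=E_0Q_0$, and shows that $c_{0,i}$ is $W_i(t_0)$ plus a common multiple of $x_i$.

Suppose $j$ is selected at step $k$. Then $w_j$ is Gaussian with variance $E_{k+1}/E_k$ in each of $m-k-1$ dimensions, and
$$p_{k+1}=p_k-c_{k,j}w_j/\|w_j\|_2^2.$$
This gives the recursion for $t_k$.

Given $w_j$, the other $w_i$ are standard Gaussian vectors conditioned on $\sum_{i\ne j}x_iw_i=-x_jw_j$. Their components orthogonal to $w_j$ satisfy the claim for $k+1$. Their components along $w_j$ show that the increments $c_{k+1,i}-c_{k,i}$ are i.i.d. $\mathcal N(0,t_{k+1}-t_k)$ variables plus a common multiple of $x_i$.

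Hence $c_{k,i}=W_i(t_k)+x_i\Theta_k$ at every step. The value of $\Theta_k$ is fixed by $\sum_{i\in U_k}x_ic_{k,i}=\langle y,p_k\rangle=1$. ∎

## Appendix B: Proof of Lemma 2

By (W2), it suffices to find a step with $b_l\le L-g/2$. The first correct scores are distributed as $\chi_m/\sqrt K+\xi_i-\bar\xi$. If $K\le L^4$, then $b_0\le\mu+2.1g$ whp, as required.

Otherwise let $k=\lceil K/L^4\rceil$, so that $\ln\binom Kk\le(2+o(1))kg^2$. By Gaussian concentration and a union bound, whp every $k$-set $S\subseteq\Omega$ has $\|z_{0,S}\|_2\le\sqrt k(\mu+2.1g)$. Likewise, the extreme singular values of $A_S$ are $\sigma_\pm=\sqrt m(1+O(g/L^2))$. For the first $k$ selected columns,
$$1-\frac{k(\mu+2.1g)^2}{\sigma_-^2}\le\frac{\|r_k\|_2^2}{\|y\|_2^2}\le\prod_{l<k}\Big(1-\frac{b_l^2}{\sigma_+^2}\Big).$$
The fraction subtracted on the left is $O(L^{-2})$. Taking logarithms gives $\min_{l<k}b_l\le(\mu+2.1g)(1+O(g/L^2))\le L-g/2$. ∎

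## Appendix C: Proof of Lemma 3

Whp the singular values of $A_\Omega$ lie within $g\sqrt K$ of $\sqrt m$, and then so does every $\|r_k\|_2/\sqrt{E_k}$. Since $\|r_k\|_2=\sum_{i\in U_k}x_iz_{k,i}$,
$$b_k\ge(\mu-g)\sqrt{KE_k}\,/\,\|x_{U_k}\|_1\ge\mu-g,\qquad|\ln(mt_kE_k)|\le\epsilon/4.\tag{20}$$

By a union bound, whp no wrong score ever exceeds $2L$. Suppose $b_k\le2L$, and put $a=\sqrt{E_k/K}$. Then $\|x_{U_k}\|_1\ge0.4Ka$. The entries below $0.1a$ contribute at most $0.1Ka$ to this norm, and so do those above $10a$. So at least $K/50$ entries of $x$ lie in $[0.1a,10a]$.

At most 50 such intervals can be disjoint. Hence all these $\tau_k$ lie in a deterministic union of 50 intervals of bounded length. By (8), whp no wrong process exceeds $L+1$ there. Thus wrong indices win only at critical steps.

Let $\mathcal U$ be the family of nonempty $U\subseteq\Omega$ with $\|x_U\|_1^2\ge(1-\epsilon)K\|x_U\|_2^2$. By (20), a critical step has $U_k\in\mathcal U$.

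Every $U\in\mathcal U$ has $|U|\ge(1-\epsilon)K$, and $x_U$ is within squared distance $\epsilon\|x_U\|_2^2$ of the constant vector with the same mean. So any $\epsilon K$ or fewer of its entries carry at most a fraction $5\epsilon$ of its energy. For $U,U'\in\mathcal U$ it follows that
$$\|x_{U'}\|_2^2\ge\|x_{U\cap U'}\|_2^2\ge(1-5\epsilon)\|x_U\|_2^2.$$
If $\mathcal U\ne\emptyset$, scale $x$ so that one member has energy $1/m$. Critical steps are then active. Active steps have $\tau_k\in J$ by (20). ∎

## Appendix D: Proof of Lemma 4

Put $t_{-1}=0$ and $I_k=mt_k-2\Theta_k+1/E_k$. Define the martingale
$$\mathcal M_k=\sum_{l\le k}E_l^{-1}\sum_{i\in U_l}x_i\big(W_i(t_l)-W_i(t_{l-1})\big).$$
Let $j=j_l$ be selected at step $l$, and put $c=\sqrt{t_l}z_{l,j}$. Lemma 1 gives
$$\Theta_{l+1}-\Theta_l=\frac{x_jc}{E_{l+1}}-(\mathcal M_{l+1}-\mathcal M_l),\qquad Q_{l+1}(t_{l+1}-t_l)=\frac{c^2E_l}{E_{l+1}}.$$
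Completing the square and summing,
$$I_k=\sum_{l\le k}(m-Q_l)(t_l-t_{l-1})+2\mathcal M_k+\sum_{l<k}\Big(\sqrt{\tfrac{E_{l+1}}{E_l}}\,W_{j_l}(t_l)-\tfrac{x_{j_l}}{\sqrt{E_l}}\,Y_l\Big)^2,$$
where $Y_l=E_{l+1}^{-1/2}\sum_{i\in U_{l+1}}x_iW_i(t_l)$.

At active steps, $t_k\le2$ and $E_k\ge1/(2m)$. Whp $\max_{l\le\epsilon K}|m-Q_l|=O(R)$, which bounds the first sum. The martingale, stopped before either inequality fails, has variance at most $4m$. So $\mathcal M_k=O(R)$ whp by Doob's inequality.

At most $e^R$ subsets of $\Omega$ have size at most $\epsilon K$, and $\sup_{t\le2}|W(t)|/t^{1/4}$ has Gaussian tails. Union bounds over these subsets give, whp,
$$\sum_{l<k}W_{j_l}(t_l)^2=O(R),\qquad Y_l^2\le CR\sqrt{t_l}.$$
By (20),
$$\sum_{l<k}\frac{x_{j_l}^2}{E_l}\sqrt{t_l}\le\frac2{\sqrt m}\sum_{l<k}\frac{E_l-E_{l+1}}{E_l^{3/2}}\le\frac4{\sqrt{mE_k}}=O(1).$$
Thus $I_k=O(R)$.

If the $k$ selected indices were a fixed set, $\|r_k\|_2/\sqrt{E_k}$ would have the law $\chi_{m-k}$. The same union bound therefore gives
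$$(\sqrt{mt_k}-E_k^{-1/2})^2=t_k\big(\sqrt m-\|r_k\|_2/\sqrt{E_k}\big)^2=O(R).$$
Subtracting, $\Theta_k=\sqrt{mt_k/E_k}+O(R)$. The main term is $(1+o(1))m$, and (11) follows. ∎

## Appendix E: Proof of Lemma 5

Let $|s-s_*|\le\delta$. By (12), the second derivative of $s^2\Phi(L-s)$ is $-(2+o(1))Lg$. Also,
$$s^2\big[\Phi(u_v-s)-\Phi(L-s)\big]=2v+O(|v|g|s-s_*|)+o(1),$$
and $|v|g|s-s_*|\le L^{1/2}g(s-s_*)^2+o(1)$. This gives (14) with equality. For other $s$, use the log-concavity of $s^2\Phi(u_v-s)$.

Fix $(\tau,\theta,v)$. Let $f_i$ be the $i$-th term of $\Sigma$, and let $f_i^*=s_*^2\mathbf 1\{\xi_i\le\gamma\}$. Write $s=\theta x_i$ and $\ell_i=\max\{\ell_v(s),0\}$. Then $|f_i-f_i^*|\le4L^2$ and $\mathbb Ef_i=H+2v-\ell_v(s)+o(1)$. We claim that
$$\operatorname{Var}(f_i-f_i^*)\le C(L^{2.9}+L^{2.2}\ell_i).$$

If $|s-s_*|\le\delta$, then $|s^2-s_*^2|\le2L$. The two indicators differ only if $|\xi_i-\gamma|\le3\delta$ or $|X_i(\tau)-\xi_i|>\delta$. This has probability $O(\delta/L)$, and the claim follows.

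If $|s-s_*|>\delta$, then $\ell_i\ge L^{0.8}g/2$, while $\operatorname{Var}f_i^*\le L^3$. For $s\le u_v$,
$$\operatorname{Var}f_i\le s^4\bar\Phi(u_v-s)\le CL^2(\ell_i+Lg).$$
For $s>u_v$ we have $\ell_i\ge L^2/3$. The claim follows in both cases.

By Bernstein's inequality, with probability at least $1-L^{-100}$,
$$|\Sigma-\mathbb E\Sigma-Z|\le C\sqrt{\big(KL^{2.9}+L^{2.2}\textstyle\sum\ell_i\big)\ln L}+CL^2\ln L\le C\kappa K+L^{-0.1}\textstyle\sum\ell_i .$$
The last step uses $\kappa K\ge L^{2.36}$. This proves (15) on a grid of mesh $L^{-20}$ in $(\tau,\theta/m,v)$, which has $O(L^{61})$ cells.

Within a cell, $f_i$ varies by $o(1)$ outside an event of probability at most $L^{-8}$. These events are independent over $i$. So whp at most $2KL^{-8}+C\ln L$ of them occur in each cell. They change $\Sigma$ by $o(K)+O(\kappa K)$, and (15) holds everywhere. ∎

## Appendix F: Proof of Lemma 6

Let $X_i^*=\sup_J|X_i|$, and call $i\in\Omega$ *wild* if $X_i^*>\sqrt L$. Since $K\le N$, whp every $i\in\Omega$ has $X_i^*\le1.5L$, and $X_i$ oscillates by $O(L\sqrt\epsilon)=o(L^{0.6})$ on $J$. By Markov's inequality, whp
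$$\sum_{i\text{ wild}}(2L+X_i^*)^2\le Ke^{-L/4}.$$

By (11), $\theta_k=m(1+O(\epsilon))$ at active steps. At the first critical step, every unselected index has $|z_{k,i}|\le L+1$, and hence $\theta_kx_i\le3L$. Its score then changes by $o(L^{0.6})$ during the main phase. With Lemma 3, this gives $b_k=L+O(L^{0.6})$.

Split the sum $\sum_{i\in U_k}(\theta_kx_i)^2=m+O(R)$ into three parts.

- Wild indices contribute at most $Ke^{-L/4}$.
- The other indices with $z_{k,i}\le u_v$ contribute at most $\Sigma(\tau_k,\theta_k,v)$.
- The rest have $\theta_kx_i=L+O(L^{0.6})$ and contribute at most $(2+o(1))KF_k(v)$.

Now (14) and (15) give (16).

If $K\ge L^{2.95}$, then $R/m=o(L^{-2})$, which gives the formula for $\theta_k$. By (10), $\tau_{l+1}-\tau_l=(1+o(1))b_l^2/m=(1+o(1))/K$. Finally,
$$\ln(E_l/E_{l+1})=(1+o(1))(\theta_lx_{j_l})^2/m.$$
This is $(1+o(1))/K$ unless $j_l$ is wild, and the wild terms total $O(e^{-L/4})$. This proves (17). ∎

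## Appendix G: Proof of Lemma 7

Counting indices gives $\theta_k^2E_k-\Sigma=(2Ks_k^2/L^2)(F_k(v)-D_k(v))$. So (18) follows from Lemmas 4 and 5.

The run never uses $W_j$ after selecting $j$. Condition on the $Q_k$ and on each $W_j$ up to its selection time. The later increments are then independent Brownian motions. The estimates of $b_l$, $s_l$ and $\tau_l$ used below are determined by this conditioning and hold whp.

An index selected with a negative score is wild, so such indices have mass $o(1)$. If $j$ was selected at step $l<k$ with a positive score, then conditionally
$$z_{k,j}=s_k+e^{-u/2}(b_l-s_l)+\sqrt{1-e^{-u}}\;\xi,\qquad u=\tau_k-\tau_l.$$
Put $d=(k-l)L^2/K$ and $d'=L^2(1-e^{-u})$. Active steps have $L-4g\le b_l\le3L$, so (10) gives $d'\asymp d$. Moreover, $s_l=L+O(g)$ and
$$L(s_k-s_l)=(\tfrac12+o(1))d+O(\kappa)+o(1).$$
So if $v_l\ge v'$ and $|v'|\le L^{0.1}$, the conditional probability that $z_{k,j}\le u_v$ is at most
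$$\Phi\left(\frac{v-v'-(\frac12+o(1))d+O(\kappa)+o(1)}{\sqrt{d'}}\right).\tag{21}$$

Successive values of $d$ differ by twice the mass of one index. If $v_l\ge v$ for all $l<k$, summing (21) with $v'=v$ bounds the conditional mean of $D_k(v)$ by $C(1+\kappa)$. Markov's inequality completes the proof. ∎

## Appendix H: Proof of Lemma 8

Here $\kappa\to0$, and the mass of one index tends to zero. Let $k(\sigma)$ be the first step with $\sigma_k\ge\sigma$. Then $t_{k(\sigma)}$ is a stopping time. If this step is in the main phase, $V$ is already known at that time.

*(i)* Let $f\ge0$ be continuous, bounded, nonincreasing and eventually zero. Call $f$ a *minorant at $\sigma$* if, for each fixed $a$, whp
$$F_{k(\sigma)}(\beta(\sigma)+a)\ge f(a)-o(1).$$
All statements here are restricted to the event in the lemma. By (16), $f_0(a)=\min\{M,\max\{-a,0\}\}$ is a minorant for every fixed $M$.

An index counted by $F_k$ has $X_i(\tau_k)=o(L)$ and $\theta_kx_i\sim L$. Follow these indices forward, ignoring selection. By the strong Markov property and Lemma 6, their rescaled scores $L(z_{k,i}-L)$ move, over bounded clock intervals and up to $o(1)$ in probability, as independent Brownian motions with drift $1/2$.

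In clock time $\Delta$ the run removes mass $\Delta/2+o(1)$, and $\beta$ changes by $o(1)$. So by the law of large numbers, if $f$ is a minorant at $\sigma$, then
$$\mathcal Tf(a)=\max\big\{\mathbb Ef(a-\Delta/2-\sqrt\Delta\,\xi)-\Delta/2,\ 0\big\}$$
is a minorant at $\sigma+\Delta$.

Fix $a<1$. Let $Y_j$ be the random walk from $a$ with $\mathcal N(-\Delta/2,\Delta)$ steps, and let $\nu$ be the first time that $Y_j\ge1$. Induction on $p$ gives
$$\mathcal T^pf_0(a)\ge\mathbb E\big[f_0(Y_p)\mathbf 1\{\nu>p\}-\tfrac\Delta2\min\{\nu,p\}\big].$$
Since $Y_j+j\Delta/2$ is a martingale, the limit of the right side as $M\to\infty$ is at least
$$-a+\mathbb E[Y_\nu\mathbf 1\{\nu\le p\}]\ge-a+\mathbb P(\nu\le p).$$
As $p\to\infty$ and then $\Delta\to0$, this tends to $e^{a-1}-a>0$.

Take $a=1-\eta/2$, choose $M$, $p$ and $\Delta$ accordingly, and start the iteration at $\sigma-p\Delta$. We obtain $F_{k(\sigma)}(\beta(\sigma)+a)\ge c$ whp, with $c=c(\eta)>0$.

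Over a short enough further clock interval, at least mass $2c/3$ of these indices stays above the level $\beta(\sigma)+1-\frac34\eta$, and less than $c/3$ is removed. So $v_k$ stays above that level. Finitely many such intervals cover $[\sigma-T,\sigma+T]$.

*(ii)* First apply Lemma 7 with $v=L^{0.1}$, at a step with $\bar s_k=s_*-L^{-0.48}+O(L/K)$. There (18) gives $D_k(v)\ge L^{0.1}/2$, so whp an earlier step is critical. The main phase therefore spans every bounded neighborhood of $\sigma$.

Let $k=k(\sigma)$ and $v=\beta(\sigma)+1$. By (18),
$$F_k(v)=D_k(v)-1+o(1).$$
Fix $\eta'>0$ and $T$. By (i), steps of clock age at most $T$ have $v_l\ge v-\eta'$, and for them $d'\sim d$. By (16), all older steps have $v_l\ge V-o(1)\ge v-C$.

Condition as in Appendix G, which also determines $V$, and sum (21). Up to an error that vanishes as $n\to\infty$ and then $T\to\infty$, the conditional mean of $D_k(v)$ is at most
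$$\frac12\int_0^\infty\Phi\Big(\frac{\eta'-t/2}{\sqrt t}\Big)dt=1+\eta'.$$
Since $F_k(v)\ge0$ and $\eta'$ is arbitrary, $F_k(v)\to0$ in probability.

As $D_k$ is nondecreasing, (18) now gives $F_k(v-a)\le2a+o(1)$ whp for $0\le a\le L^{0.05}$. We may assume $\Delta$ is small compared with $\eta$. An index at depth $a$ below $v$ reaches $v+\eta$ within clock time $\Delta$ with probability at most $Ce^{-c(\eta+a)^2/\Delta}$. Indices deeper than $L^{0.05}$ contribute mass $o(1)$.

By conditional independence, the total mass that reaches $v+\eta$ is whp at most $Ce^{-c\eta^2/\Delta}+o(1)<\Delta/4$. In the same time the run selects mass $\Delta/2+o(1)$ with positive scores. Hence some selection has $v_l\le v+\eta$. ∎
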